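\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\epsilon}
\newcommand{\dv}{d_\mathsf{v}}
\newcommand{\dc}{d_\mathsf{c}}
\newcommand{\ed}{\epsilon^*_{\mathsf{d}}}
\newcommand{\esc}{\epsilon^*_{\mathsf{SC}}}
\newcommand{\eunc}{\epsilon^*_{\mathsf{unc}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\begin{document}

\title{On the Minimum Doping of SC-LDPC Codes\\ with Noisy Checks under Sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doping starts the decoding wave of a spatially-coupled low-density parity-check (SC-LDPC) code when the erasure probability is below a threshold given by density evolution. We ask whether another decoder, or another kind of doping, can do with less. We consider an erasure channel and let each parity-check value be wrong with probability $\eta>0$, which rules out Gaussian elimination. We assume that 3-sparse learning parity with noise (LPN) is hard with linearly many samples and constant noise. We prove that, for every doping pattern and every $\eta>0$, no polynomial-time decoder has an asymptotic bit error rate below half the erasure probability left by density evolution. Peeling attains this value as $\eta\to0$. The doping threshold is thus a limit for all efficient decoders. Under the same assumption and in the same limit, we determine the least rate loss over all efficient decoders and all schemes that fix bits or add sparse random checks independently of the edges of the chain. It is the least area under an extrinsic erasure function along a monotone path, and whenever doping is needed it is strictly smaller than the loss of variable node doping. The converses do not cover exact check values.
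\end{abstract}

\begin{IEEEkeywords}
Computational thresholds, doping, learning parity with noise, spatially-coupled LDPC codes, streaming.
\end{IEEEkeywords}

\section{Introduction}

Spatially-coupled low-density parity-check (SC-LDPC) codes~\cite{JZ} allow belief propagation (BP) to reach the maximum a posteriori (MAP) threshold of the underlying ensemble~\cite{KRU}. This \emph{threshold saturation} is produced by a decoding wave, and the wave needs a seed, that is, a stretch of the chain where decoding is easier than elsewhere. In a block code the seed is the termination. In a stream, a receiver that joins late or whose wave has stalled has no termination to start from, and BP keeps failing until it meets a new seed.

\emph{Doping} provides seeds at a smaller rate loss than termination. Zhu \emph{et al.} insert check nodes (CNs) of reduced degree~\cite{ZhuCN} or fix the variable nodes (VNs) of some positions~\cite{ZhuVN}. Kudekar \emph{et al.}~\cite{KMRU} and Cammerer \emph{et al.}~\cite{Camm} fix only a fraction of the VNs in a position, and Kasai~\cite{Kasai} seeds multidimensional couplings from a bounded region. Sokolovskii, Graell i Amat, and Br\"annstr\"om~\cite{SGB} compute a threshold $\ed$ for each doping pattern on the binary erasure channel (BEC). They model a doping point as a random switch whose success probability drops from one to zero around $\ed$.

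These works analyze BP for given kinds of doping. They do not say whether a better decoder could start above $\ed$, or how little rate the best doping could cost. The first question is computational, because MAP decoding of a long chain needs no seed. Statistical physics predicts that efficient algorithms cannot leave a metastable fixed point of BP~\cite{ZK}. On the pure BEC this is false, since Gaussian elimination is an efficient MAP decoder. The customary way to exclude such algebraic shortcuts is to add a little noise to the equations. We do so by letting each parity-check value be wrong with probability $\eta$.

In this paper, we answer both questions for this model, assuming that 3-sparse learning parity with noise (LPN) is hard. Degrees and chain length are fixed, and the component length tends to infinity. We first show that for every $\eta>0$ no polynomial-time decoder beats erasure density evolution, which peeling matches as $\eta\to0$ (Theorem~\ref{thm:main}). Hence, above $\ed$, a receiver that joins a stream cannot start decoding it efficiently, however many doping points it reads. We then find, for $\eta\to0$, the least rate loss over all efficient decoders and all schemes that fix VNs or add sparse random checks independently of the edges of the chain (Theorem~\ref{thm:cost}). We know of no earlier converse for doping that applies to arbitrary efficient decoders.

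The hardness assumption goes back to Feige~\cite{Feige} and Alekhnovich~\cite{Alek}. It does not refer to any threshold; $\ed$ comes out of our reduction. Several ingredients are borrowed. Lemma~\ref{lem:core} adapts the random-label method of Janson and Luczak~\cite{JL} and strengthens the peeling analysis of Luby \emph{et al.}~\cite{Luby} so that it tolerates adversarial guesses. Lemma~\ref{lem:arity} uses the sample-pairing step of~\cite{BKW}. The formula for the least rate loss is a multidimensional form of the number of guesses made by the Maxwell decoder of M\'easson, Montanari, and Urbanke~\cite{MMU}.

\section{Preliminaries}

We consider the semi-structured $(\dv,\dc,L,N)$ ensemble of~\cite{OU} in tail-biting form, and call it the \emph{chain}. It has $L\ge\dv\ge3$ positions, indexed modulo $L$, each with $N$ VNs and $N\dv/\dc$ CNs of degree $\dc$. A VN at position $i$ sends one edge to each of the positions $i,\dots,i+\dv-1$. The edges arriving at a position are assigned to its CNs by a uniform permutation. A \emph{doping pattern} $\ba\in[0,1]^L$ fixes a fraction $\alpha_i$ of the VNs at position $i$.

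To treat all forms of doping at once, we work with general \emph{multi-edge-type} ensembles~\cite{RU}. There are finitely many VN types $u$, CN types $c$, and edge types $t\in T$. The graph has $\nu_uN$ VNs of type $u$ and $\mu_cN$ CNs of type $c$, and $n$ VNs in total. The type of a node determines a list of at most $d$ sockets, where $d\ge3$, and each socket $e$ has an edge type $t(e)$. Each side has $m_tN>0$ sockets of type $t$. They are matched uniformly at random, independently for different $t$. In the chain, the type of an edge is the position of its CN. Protograph ensembles and CN doping also fit this description. The parameters of the ensemble and of the channel are fixed rational numbers, and $N\to\infty$ through values for which all counts are integers.

Let $H$ be the parity-check matrix and let $\bz\in\mathbb F_2^n$ be uniform. The decoder receives the graph and independently corrupted copies of the entries of $\bz$ and $H\bz$.
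\begin{itemize}
\item The bit of a VN of type $u$ is erased with probability $\e_u<1$. Otherwise it is flipped with probability $\eta_u\in[0,\eta]$.
\item The value of a CN of type $c$ is erased with probability $\zeta_c<1$. Otherwise it is flipped with probability $\eta<1/2$.
\end{itemize}
Fixed VNs form types with $\e_u=\eta_u=0$; by linearity their values are immaterial. The decoder outputs $\hat\bz$, and $B_u$ denotes the fraction of type-$u$ VNs on which it errs.

The model has two readings. With $\zeta_c=0$, it is a coset of the LDPC code, and the decoder must tolerate a fraction $\eta$ of wrong check values. With $\zeta_c=\e_u=\e$ and $\eta_u=\eta$ on the unfixed types, it is the systematic code $(\bz,H\bz)$ sent over a single channel with erasures and errors.

A \emph{$k$-sample with bias $\lambda$} for a secret $\bs\in\mathbb F_2^n$ consists of independent uniform indices $i_1,\dots,i_k\in\{1,\dots,n\}$ and the value $s_{i_1}\oplus\dots\oplus s_{i_k}$, flipped independently with probability $(1-\lambda)/2$.

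\begin{assumption}[Sparse LPN]\label{ass}
Fix any constants $C>0$ and $\lambda_0\in(0,1)$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $Cn$ independent 3-samples with bias $\lambda_0$ for a uniform secret from $Cn$ such samples whose values are replaced by fair coins.
\end{assumption}

Assumptions of this kind are widely used in cryptography and learning theory~\cite{ABW,BBTV} and are supported by sum-of-squares lower bounds~\cite{KMOW}. Algorithms running in time $2^{O(n/\sqrt{\log n})}$ were found recently~\cite{Subexp}, but no polynomial-time algorithm is known.

\section{Density Evolution and Residual Graphs}

\subsection{Decoding Thresholds via Density Evolution}

Let $x_t$ and $y_t$ be the erasure probabilities of the messages sent along edges of type $t$ by VNs and CNs, respectively. Ignoring flips, density evolution iterates $\bx=F(\by)$ and $\by=G(\bx)$, where
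\begin{align*}
F_t(\by)&=\sum_u\frac{\nu_u\e_u}{m_t}\sum_{\substack{e\in u\\t(e)=t}}\ \prod_{e'\in u\setminus e}y_{t(e')},\\
G_t(\bx)&=1-\sum_c\frac{\mu_c(1-\zeta_c)}{m_t}\sum_{\substack{e\in c\\t(e)=t}}\ \prod_{e'\in c\setminus e}\bigl(1-x_{t(e')}\bigr).
\end{align*}
Both maps are monotone. Started from $\by=\mathbf1$, the iterates decrease to the largest fixed point $(\bx^*,\by^*)$. This point dominates every \emph{subsolution}, that is, every pair with $\bx\le F(\by)$ and $\by\le G(\bx)$. The erasure probability left on type $u$ is
\begin{equation}
P_u=\e_u\prod_{e\in u}y^*_{t(e)}.
\end{equation}

For the chain with $\zeta_c=0$, erasure probability $\e$, and pattern $\ba$, this is the recursion of~\cite{SGB}. An unfixed VN at position $i$ stays erased with probability
\begin{equation}
h_i(\ba)=\e\prod_{j=i}^{i+\dv-1}y^*_j,
\end{equation}
which is nonincreasing in $\ba$. The doping threshold $\ed$ is the supremum of the $\e$ for which $(1-\alpha_i)h_i(\ba)=0$ for all $i$. For $\ba=\mathbf0$ it is the uncoupled threshold $\eunc$. Fixing $\dv-1$ consecutive positions terminates the chain, and $\esc$ denotes the infimum over $L$ of the resulting thresholds.

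\subsection{Robustness of the Residual Graph}

\emph{Mark} each CN independently with probability $\beta\in(0,1)$, and call a CN \emph{void} if it is marked or erased. Peeling repeatedly takes a non-void CN with exactly one edge to an unknown VN and declares that VN known. We show that peeling stops where density evolution does, even if an adversary reveals a small linear number of VNs.

\begin{lemma}\label{lem:core}
For all $\beta\in(0,1)$ and $\theta>0$ there is $\gamma>0$ such that the following holds with probability $1-o(1)$. For every set $S$ of at most $\gamma N$ VNs, peeling started from $S$ and the unerased VNs leaves at least $(P_u-\theta)\nu_uN$ unknown VNs of each type $u$.
\end{lemma}

\begin{IEEEproof}
An edge type with $F_t\equiv0$ touches only VNs that are never erased. Deleting it changes neither peeling nor density evolution, so we assume that there is none. Marking replaces $G$ by $G^\beta=G+\beta(1-G)$. Since $\e_u,\zeta_c<1$, we have $\by^*<\mathbf1$. Put $\by=\by^*+\frac\beta2(\mathbf1-\by^*)$ and $\bx=(1-\delta)F(\by)$. Then $\bx\ge(1-\delta)\bx^*$, so for small $\delta>0$,
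\begin{equation}\label{eq:strict}
0<x_t<F_t(\by),\qquad 0<y_t<G^\beta_t(\bx)\qquad\text{for all }t.
\end{equation}
Choose $\sigma>0$ such that $3\sigma$ is smaller than all the numbers $y_t(F_t(\by)-x_t)$ and $x_t(G_t^\beta(\bx)-y_t)$.

Fix $S$. We generate the graph while peeling it. Give every socket an independent uniform label in $[0,1]$, and keep levels $X_t$ and $Y_t$, initially one. There are two kinds of steps, and the first has priority.
\begin{itemize}
\item[(V)] Take an unmatched socket of a known VN, of type $t$, say. Match it to the unmatched CN socket of type $t$ with the largest label, and set $X_t$ to that label.
\item[(C)] Take a non-void CN with exactly one unmatched socket, of type $t$, say. Match it to the unmatched VN socket of type $t$ with the largest label, set $Y_t$ to that label, and declare the VN known.
\end{itemize}
The socket taken is the first eligible one in a fixed order. Given the past steps and levels, the labels of the unmatched type-$t$ sockets are independent. They are uniform on $[0,X_t]$ on the CN side and on $[0,Y_t]$ on the VN side. Every partner is therefore uniform. If we complete the matching uniformly when no step is available, we obtain a graph from the ensemble, and the unknown VNs are those left by peeling.

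Let $U_t$ be the number of unmatched type-$t$ sockets on either side. A type-$t$ step taken when $U_t=k$ multiplies $X_tY_t$ by a factor which, given the past, is distributed as the maximum of $k$ independent uniform variables. The successive values of $X_tY_t$ can thus be coupled with the decreasing order statistics of $m_tN$ such variables. By the Dvoretzky--Kiefer--Wolfowitz inequality, except with probability $e^{-\Omega(N)}$,
\begin{equation}\label{eq:prod}
\bigl|X_tY_t-U_t/(m_tN)\bigr|\le\sigma\quad\text{at all times, for all }t.
\end{equation}

For $w\in[0,1]$, let $A_t(w)$ count the type-$t$ VN sockets with label below $w$ whose VN is erased, lies outside $S$, and has label below $y_{t(e')}$ on each of its other sockets $e'$. Let $A'_t(w)$ count the type-$t$ CN sockets with label below $w$ whose CN is void or has another socket $e'$ with label below $x_{t(e')}$. Both counts are monotone in $w$ and are sums of independent bounded contributions of nodes. Their means are at least $m_tNwF_t(\by)-d|S|$ and $m_tNwG^\beta_t(\bx)$. Let $d\gamma\le\sigma\min_tm_t/2$. Hoeffding's inequality on a finite grid of $w$ shows that, except with probability $e^{-\Omega(N)}$, for all $t$ and $w$,
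\begin{equation}\label{eq:counts}
\frac{A_t(w)}{m_tN}\ge wF_t(\by)-\sigma,\qquad \frac{A'_t(w)}{m_tN}\ge wG^\beta_t(\bx)-\sigma .
\end{equation}

Suppose that currently $X_t\ge x_t$ and $Y_t\ge y_t$ for all $t$. A VN contributing to $A_t(Y_t)$ has all its labels below the current levels, so it is unknown and its sockets are unmatched. A socket counted by $A'_t(X_t)$ was not matched in a step (V). Nor was it matched in a step (C), since its CN is void or has a second socket that no step (V) has matched. Hence $U_t\ge A_t(Y_t)$ and $U_t\ge A'_t(X_t)$.

Now assume \eqref{eq:prod} and \eqref{eq:counts}, and consider the first step that takes a level below its bound. If this level is $X_t$, then $Y_t$ is unchanged by the step. Using \eqref{eq:counts} before the step and \eqref{eq:prod} after it gives
\[
Y_tF_t(\by)-\sigma-\frac1{m_tN}\le x_tY_t+\sigma .
\]
Since $Y_t\ge y_t$, this contradicts the choice of $\sigma$ for large $N$. If the level is $Y_t$, the same argument applies with $A'_t$. So no level crosses its bound, and every erased VN outside $S$ with labels below $y_{t(e)}$ on all its sockets $e$ stays unknown. As $\by\ge\by^*$, there are at least $(P_u-\theta)\nu_uN$ of them of type $u$, except with probability $e^{-\Omega(N)}$, provided that $\gamma\le\theta\min_u\nu_u/2$.

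For each fixed $S$, the total failure probability is at most $e^{-bN}$ for large $N$, where $b>0$ does not depend on $S$ or $\gamma$. Decrease $\gamma$ until there are at most $e^{bN/2}$ sets $S$, and take a union bound.
\end{IEEEproof}

\section{Computational Threshold}

\begin{theorem}\label{thm:main}
Fix a multi-edge-type ensemble, its erasure probabilities, a VN type $u$, and $\theta>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, for every $\eta>0$ and every randomized polynomial-time decoder,
\[
\Pr\{B_u\le P_u/2-\theta\}\to0\quad\text{as }N\to\infty .
\]
\item[(b)] Unconditionally, there is a linear-time decoder with $\limsup_N\mathbb E B_u\le P_u/2+\theta$ for all sufficiently small $\eta$.
\end{enumerate}
\end{theorem}

For (b), run $\ell$ iterations of erasure BP as if there were no flips, and toss a coin for each VN that stays erased. The depth-$\ell$ neighborhood of a VN is a tree with probability $1-o(1)$ and contains at most $D_\ell$ observations, for a constant $D_\ell$~\cite{RU}. Hence $\mathbb EB_u\le P_u^{(\ell)}/2+D_\ell\eta+o(1)$, where $P^{(\ell)}_u\downarrow P_u$. Choose $\ell$ first and then $\eta$.

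\subsection{Reduction from Sparse LPN}

To prove (a), we build a decoding problem with the right distribution out of LPN samples. We generate ourselves everything that peeling can reach. Residual CNs of degree two tie the remaining VNs into clusters, and each cluster receives one secret bit. Residual CNs of higher degree are taken from the samples, which requires samples of several arities.

\begin{lemma}\label{lem:arity}
For every $C_1$ there is $C$ such that, from $Cn$ independent 3-samples with bias $\lambda_0$, one can efficiently produce $C_1n$ $k$-samples with bias $\lambda_0^{k-2}$ for each $k=3,\dots,d$. The procedure succeeds with probability $1-o(1)$, and given success and $\bs$, all the samples are independent.
\end{lemma}

\begin{IEEEproof}
Take $M\ge8n$ $k$-samples and $M$ fresh 3-samples. Pair as many as possible of the former with distinct ones of the latter having the same last index, and add the two members of each pair. The last index cancels, so given all last indices the results are independent $(k+1)$-samples with bias $\lambda_0^{k-1}$. If $a_i$ and $a_i'$ count the samples with last index $i$ in the two sets, the number of pairs is $M-\frac12\sum_i|a_i-a_i'|$. Its mean is at least $M-\sqrt{Mn/2}\ge3M/4$, so by the bounded-differences inequality it is at least $M/2$ with probability $1-o(1)$. Iterate, using separate samples for each target arity.
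\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that a polynomial-time decoder achieves $B_u\le P_u/2-\theta$ with probability at least $p_0>0$ for infinitely many $N$. Choose rational $\beta,\lambda_0\in(0,1)$ with
\begin{equation}\label{eq:noise}
(1-\beta)^2\lambda_0^{d}\ge1-2\eta .
\end{equation}
Take a rational $\gamma$ from Lemma~\ref{lem:core}. Set $K=\lceil2n/(\gamma N)\rceil$ and $\gamma_1=\gamma/(2|T|)$; both are constants. Index the coordinates of the secret $\bs$ by the VNs. We first describe the reduction with an unlimited supply of samples of each arity.

\emph{Step 1: Exploration.} Draw the erasures and the marks, and declare the unerased VNs known. To \emph{expose} a socket is to match it to a uniformly chosen unmatched socket of its type on the other side. A CN socket is \emph{active} unless it is matched to a known VN. Two unknown VNs are \emph{linked} if they are matched to the only two active sockets of a non-void CN. The connected components of the unknown VNs under these links are the \emph{clusters}. Repeatedly apply the first of the following rules that has an effect.
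\begin{enumerate}
\item Expose an unmatched socket of a known VN.
\item Expose an unmatched socket of a non-void CN with at most two active sockets.
\item If a non-void CN has exactly one active socket, declare the VN matched to it known.
\item If a cluster has more than $K$ VNs, declare one of them known.
\item If some type has fewer than $\gamma_1N$ unmatched VN sockets, declare all their VNs known.
\end{enumerate}
Let $S$ be the set of VNs declared known by rules 4 and 5. After each use of rule 4, rules 1--3 make the whole cluster known, so rule 4 is used at most $n/K$ times. Rule 5 is used at most once per edge type. Hence $|S|\le\gamma N$. Rule 3 is a peeling step in every completion of the graph. Once the graph is completed uniformly, Lemma~\ref{lem:core} therefore shows that the set $\mathcal U$ of unknown type-$u$ VNs satisfies
\begin{equation}\label{eq:unknown}
|\mathcal U|\ge(P_u-\theta)\nu_uN
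\end{equation}
with probability $1-o(1)$. Here $S$ depends on the graph, which is why the lemma was proved for all $S$ simultaneously.

When the rules stop, clusters have at most $K$ VNs, and every non-void CN is of one of two kinds. A \emph{light} CN is fully matched, and has either no active socket or two active sockets leading into the same cluster. A \emph{heavy} CN has $k\ge3$ active sockets. They are all unmatched, because only rule 2 matches a CN socket to an unknown VN. Moreover, each edge type has either no unmatched sockets or at least $\gamma_1N$ on each side.

\emph{Step 2: Completion of the graph.} \emph{Drop} each heavy CN independently with probability $\beta$. Name each cluster by its first VN, and number its at most $Kd$ sockets.

Go through the heavy CNs that were not dropped. For a CN whose unmatched sockets have types $t_1,\dots,t_k$, read a fresh $k$-sample with indices $i_1,\dots,i_k$, and draw independent uniform $\kappa_1,\dots,\kappa_k\in\{1,\dots,Kd\}$. Accept if, for every $j$, the index $i_j$ names a cluster whose socket number $\kappa_j$ exists, is unmatched, and has type $t_j$, and if these $k$ sockets are distinct. Otherwise try again. On acceptance, match the CN to these sockets. Finally, match the remaining sockets of void and dropped CNs uniformly.

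The accepted tuple is uniform among the admissible ones, and acceptance does not depend on the noise in the samples. So the graph is uniform in the ensemble and independent of the erasures and marks. Given Step 1, the graph, the dropped set, and the noise in the accepted samples are independent.

Every unmatched CN socket left by Step 1 belongs to a void or heavy CN. By Hoeffding's inequality, with probability $1-o(1)$ each edge type that has such sockets has at least $\beta\gamma_1N/2$ of them in void or dropped CNs. These are matched last. Every trial is then accepted with probability at least
\[
\Bigl(\frac{\beta\gamma_1N}{2nKd}\Bigr)^{d},
\]
a positive constant. Thus, for a constant $C_1$, Step 2 reads at most $C_1n$ samples with probability $1-o(1)$.

\emph{Step 3: Observations.} Draw a uniform $\mathbf r\in\mathbb F_2^n$. Define $z_v=r_v$ if $v$ is known, and $z_v=r_v\oplus s_i$ if $v$ lies in the cluster named $i$. Then $\bz$ is uniform and independent of the graph, the erasures, and all noise. The reduction does not know $\bz$, but it can produce the observations.

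An unerased VN $v$ shows $r_v$, flipped with the probability prescribed for its type. A marked or dropped CN shows a fair coin, unless it is erased. Let $\lambda_1=(1-2\eta)/(1-\beta)$. At a light CN the secret bits cancel, so its true value is its entry in $H\mathbf r$. It shows this entry with added noise of bias $\lambda_1$. A heavy CN that was not dropped shows its entry in $H\mathbf r$, plus the value of its accepted $k$-sample, plus further noise of bias
\[
\frac{\lambda_1}{(1-\beta)\lambda_0^{k-2}},
\]
which is at most one by \eqref{eq:noise}.

Biases multiply when independent noise bits are added. Averaging over the drops, every non-void CN therefore shows its entry in $H\bz$ with independent noise of bias $\lambda_1$. Averaging over the marks gives bias $1-2\eta$. The graph, the word $\bz$, and the observations thus have exactly the law of the decoding problem.

\emph{Step 4: Extraction.} Run the decoder. With probability at least $p_0-o(1)$, both $B_u\le P_u/2-\theta$ and \eqref{eq:unknown} hold, and then
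\[
\sum_{v\in\mathcal U}(-1)^{\hat z_v\oplus z_v}\ge|\mathcal U|-2B_u\nu_uN\ge\theta\nu_uN .
\]
For each index $i$, draw $\kappa$ uniformly from $\{1,\dots,K\}$. If $i$ names a cluster with at least $\kappa$ VNs of type $u$, let $v$ be the $\kappa$th of them and put $\hat s_i=\hat z_v\oplus r_v$. Otherwise let $\hat s_i$ be a fair coin. The conditional mean of $\sum_i(-1)^{\hat s_i\oplus s_i}$ is the sum above divided by $K$. By Hoeffding's inequality, with probability at least $p_0-o(1)$,
\[
\frac1n\sum_i(-1)^{\hat s_i\oplus s_i}\ge q_0:=\frac{\theta\nu_uN}{2Kn},
\]
and $q_0$ is a positive constant. In that case $\hat\bs$ predicts the value of a fresh 3-sample with probability at least $(1+\lambda_0q_0^3)/2$.

The distinguisher tests $\hat\bs$ on $n$ fresh 3-samples. It accepts if the fraction of correct predictions is at least $1/2+\lambda_0q_0^3/4$. It obtains the samples for Step 2 from Lemma~\ref{lem:arity} and rejects if they run out, which changes its acceptance probability on LPN inputs by $o(1)$. It thus runs in polynomial time, uses $O(n)$ samples, and accepts LPN inputs with probability at least $p_0-o(1)$ for infinitely many $n$. If all values are fair coins, the fresh values are independent of $\hat\bs$, and it accepts with probability $o(1)$. This contradicts Assumption~\ref{ass}.
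\end{IEEEproof}

The theorem also holds if Assumption~\ref{ass} is made for samples with three distinct indices. Given such samples, replace each one, with the probability $O(1/n)$ of a repeated index, by a uniform triple with a repetition and a fair coin. The number $R$ of replacements has bounded mean. Given the indices and the secret, the law of the values dominates $2^{-R}$ times the law used above. The acceptance probability on LPN inputs therefore stays bounded away from zero, while on random inputs it is still $o(1)$.

\subsection{Error Rates for Regularly Doped Streams}

Consider a stream with a periodic doping pattern $\ba$ and $\zeta_c=0$. Its density evolution is periodic and defines $h_i(\ba)$ and $\ed$ as before. A receiver joins the stream far from its start and reads $W$ consecutive positions. The number $W$ is fixed but arbitrary, so the receiver may see any number of doping points.

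\begin{corollary}\label{cor:stream}
Under Assumption~\ref{ass}, let $\eta>0$ and $\alpha_i<1$. Every polynomial-time receiver has bit error rate at least $h_i(\ba)/2-o(1)$ on the unfixed VNs of position $i$. In particular, for $\e>\ed$ its error rate on some position of each period that it reads is bounded away from zero, uniformly in $W$ and $\eta$.
\end{corollary}

\begin{IEEEproof}
Take a tail-biting chain whose length is a multiple of the period and at least $W+2\dv$. The stretch that the receiver reads has the same law as a stretch of this chain, and the chain has the same periodic fixed point. Apply Theorem~\ref{thm:main}(a).
\end{IEEEproof}

The next statement shows that the obstacle is computational. We write $H_2$ for the binary entropy function.

\begin{proposition}\label{prop:map}
For the undoped chain with $\zeta_c=\eta_u=0$ and $\e<\e'<\esc$, bitwise MAP decoding has average bit error rate at most
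\[
\frac{(\dv-1)/L+H_2(\eta)\,\dv/\dc}{2(\e'-\e)}+o(1).
\]
\end{proposition}

\begin{IEEEproof}
Let $f(\e)$ be the conditional entropy of $\bz$ given the graph and the observations. At erasure probability $\e'$, revealing $\dv-1$ consecutive positions and all flips lets peeling find all but $o(N)$ bits on average. Hence $f(\e')\le(\dv-1)N+H_2(\eta)NL\dv/\dc+o(N)$. The derivative $f'(\e)$ is the sum over $v$ of the entropy of $z_v$ given everything except its own observation, and it is nondecreasing in $\e$~\cite{MMU}. So the sum of the bit entropies at $\e$ is at most $f(\e')/(\e'-\e)$. The MAP error probability of a bit is at most half its conditional entropy.
\end{IEEEproof}

Theorem~\ref{thm:main} also gives a bound, though not a sharp one, on channels without erasures.

\begin{corollary}\label{cor:bsc}
Send the unfixed VNs and all check values of the chain over a binary symmetric channel with crossover probability $p\in(0,1/2)$. Suppose that $\sum(1-\alpha_i)\ge\omega$ over every $\dv$ consecutive positions, and that $q:=e^{-p\omega(\dc-1)/\dv}\le1/(2\dv)$. Under Assumption~\ref{ass}, every polynomial-time decoder has bit error rate at least $p(1-\dv q)-o(1)$ on the unfixed VNs.
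\end{corollary}

\begin{IEEEproof}
Take $\e=2p$, $\zeta_c=\eta_u=0$, and $\eta=p$. Replacing erasures by fair coins produces the given channel. Since $(1-q)^{\dv-1}\ge1/2$, the constant pair $x_j=p\omega/\dv$, $y_j=1-q$ is a subsolution. Thus $h_i\ge2p(1-\dv q)$, and Theorem~\ref{thm:main}(a) applies.
\end{IEEEproof}

So for fixed $p$ and $\dc/\dv$ and large degrees, efficient decoding gains almost nothing over the raw channel unless some $\dv$ consecutive positions are fixed up to a total of $O(\log\dv)$ positions.

\section{Minimum Cost of Doping}

We now optimize over the doping as well as the decoder. Fix the chain, with $\zeta_c=0$ and erasure probability $\e\in(0,1)$. A \emph{sparse doping scheme} is a multi-edge-type extension of the following form. The VNs of each position are split into finitely many types, all of which keep their $\dv$ chain sockets. Some types may be fixed. The VNs may receive further sockets of new edge types, which are matched to new CNs that use only new edge types. The new CNs have $\zeta_c=0$ and the same flip probability $\eta$ as the others. Hard and soft VN doping are the special cases without new CNs.

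The \emph{cost} of a scheme is
\[
\frac1N\bigl(\#\{\text{new CNs}\}+\e\cdot\#\{\text{fixed VNs}\}\bigr).
\]
This measures rate loss. A new CN lowers the design dimension by one, whereas a fixed VN lowers both the dimension and the transmitted length by one. They increase the difference between $(1-\e)$ times the length and the dimension by $1$ and by $\e$, respectively.

A scheme \emph{works} if for every $\theta>0$ there are $\eta>0$ and a polynomial-time decoder whose expected bit error rate is at most $\theta$ for all large $N$. Define
\begin{equation}\label{eq:gamma}
\Gamma=\inf\sum_{k=1}^{J}\sum_{i}h_i(\ba^{k-1})\bigl(\alpha_i^k-\alpha_i^{k-1}\bigr),
\end{equation}
where the infimum is over all $J$ and all paths $\mathbf0=\ba^0\le\ba^1\le\dots\le\ba^J=\mathbf1$. The sum counts, per $N$, the guesses of a decoder that visits VNs along the path, guesses those that are still erased, and peels after each stage.

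\begin{theorem}\label{thm:cost}
Under Assumption~\ref{ass}, the infimum of the costs of the sparse doping schemes that work is $\Gamma$. The upper bound is unconditional.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, a scheme works if and only if $P_u=0$ for all $u$, and the ``if'' part is unconditional. Consider a VN type $u$ at position $i(u)$. Let $w_u=0$ if $u$ is fixed, and otherwise let $w_u$ be the product of $y_{t(e)}$ over its new sockets $e$. The chain messages of the extended ensemble obey the density evolution of the chain with the effective pattern
\begin{equation}\label{eq:eff}
\alpha_i=1-\sum_{u:\,i(u)=i}\nu_uw_u .
\end{equation}

\emph{Achievability.} Take a path in \eqref{eq:gamma}. Rounding its entries up to a fine rational grid raises the sum arbitrarily little, because $h_i$ is nonincreasing. Split position $i$ into groups $(k,i)$ of $(\alpha_i^k-\alpha_i^{k-1})N$ VNs.

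For every $p\in[0,1)$ and $\delta>0$ there is an irregular LDPC ensemble with bounded positive degrees, rational degree fractions, and at most $p+\delta$ CNs per VN, whose density evolution on the BEC with parameter $p$ has only the zero fixed point~\cite{Luby,Shok}. Attach such an ensemble with $p=h_i(\ba^{k-1})$ to each nonempty group $(k,i)$, using its own edge type. The cost exceeds the sum for the rounded path by at most $L\delta$.

We show by induction on $k$ that the new messages of the groups $(k,i)$ vanish at the largest fixed point. If this holds for the earlier groups, the effective pattern \eqref{eq:eff} is at least $\ba^{k-1}$. The channel and the chain then leave a VN of group $(k,i)$ erased with probability at most $h_i(\ba^{k-1})$. The new messages of this group form a subsolution for its LDPC ensemble, so they are zero. Every VN lies in a group, and hence $P_u=0$ for all $u$.

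\emph{Converse.} Take a scheme with $P_u=0$ for all $u$. We run density evolution with the following schedule, in which $t$ ranges over the new edge types. Start from $y_t^1=1$. Given $\by^k$, form $w^k_u$ and $\ba^k$ by \eqref{eq:eff}, and set the chain messages to their largest fixed point for $\ba^k$. Compute the new VN messages $x_t^k$ from these and $\by^k$, and put $y_t^{k+1}=G_t(\bx^k)$.

By induction, all messages decrease with $k$ and $\ba^k$ increases. The limit is a fixed point of the extended ensemble, so
\begin{equation}\label{eq:last}
\sum_ih_i(\ba^k)(1-\alpha_i^k)\to0 .
\end{equation}
The pattern $\ba^1$ records the fixed VNs. Therefore $\sum_ih_i(\mathbf0)\alpha^1_i\le\e\sum_i\alpha_i^1$, which is their share of the cost.

For the later stages, use the inequality $\prod_ea_e-\prod_eb_e\le\sum_e(a_e-b_e)\prod_{e'\ne e}a_{e'}$, valid for $0\le b_e\le a_e$, on each $w_u^k-w_u^{k+1}$. It gives
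\begin{align}
\sum_ih_i(\ba^k)&\bigl(\alpha_i^{k+1}-\alpha_i^k\bigr)\le\sum_tm_tx_t^k\bigl(y_t^k-y_t^{k+1}\bigr)\nonumber\\
&=\sum_{c\text{ new}}\mu_c\sum_{e\in c}x^k_{t(e)}\bigl(\pi_e^k-\pi_e^{k-1}\bigr),\label{eq:area}
\end{align}
where $\pi^0_e=0$ and $\pi_e^k=\prod_{e'\in c\setminus e}(1-x^k_{t(e')})$ for $k\ge1$.

For a given $c$, let $\xi_e\in\{1,2,\dots,\infty\}$, $e\in c$, be independent with $\Pr\{\xi_e>k\}=x^k_{t(e)}$ for $k\ge1$. Taking an empty maximum to be one, we have
\[
x^k_{t(e)}\bigl(\pi_e^k-\pi_e^{k-1}\bigr)=\Pr\Bigl\{\xi_e>k,\ \max_{e'\ne e}\xi_{e'}=k\Bigr\}.
\]
These events are disjoint for different pairs $(e,k)$. The sum of \eqref{eq:area} over all $k$ is thus at most $\sum_{c\text{ new}}\mu_c$, the remaining share of the cost. Apply \eqref{eq:gamma} to the path $\mathbf0,\ba^1,\dots,\ba^k,\mathbf1$ and let $k\to\infty$. By \eqref{eq:last}, $\Gamma$ is at most the cost.
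\end{IEEEproof}

\begin{corollary}\label{cor:gain}
Let $\e>\eunc$, and let $y<1$ be the CN message at the largest fixed point of the uncoupled ensemble. If VN doping with $\ba$ leaves no erasures in density evolution, then
\[
0<\Gamma\le y^{\dv}\cdot\e\sum_i\alpha_i .
\]
Thus VN doping, whose cost is $\e\sum_i\alpha_i$, is never optimal. For $\eunc<\e<\esc$, the value $\Gamma$ lies between two positive constants that do not depend on $L$.
\end{corollary}

\begin{IEEEproof}
For the upper bound, use the path $\mathbf0,\ba,\mathbf1$ and $h_i(\mathbf0)=\e y^{\dv}$. For $\e<\esc$, take $\ba$ to be termination. For the lower bound, choose $a>0$ with $\e(1-a)>\eunc$. On the cube $[0,a]^L$ we have $h_i\ge h_0(a\mathbf1)>0$, and this value does not depend on $L$. The steps of any path that start in the cube have total $\ell_1$-length at least $a$, so $\Gamma\ge a\,h_0(a\mathbf1)$.
\end{IEEEproof}

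The gain has a simple source. Fixing a VN pays for the full channel erasure probability $\e$. The graded checks in the proof of Theorem~\ref{thm:cost} pay only for the erasures that the chain has not yet removed.

\section{Numerical Results}

For the $(5,10)$ chain, the numerical thresholds reported in~\cite{SGB} are $0.3415$ without doping, $0.4783$ when positions $\{0,1,2\}$ are fixed, $0.4979$ for $\{0,2,4\}$, and $0.4994$ for termination. Take $\e=0.49$ and grant Assumption~\ref{ass}.

Without doping, $h_i\approx0.484$. For any $\eta>0$, no polynomial-time decoder reaches a bit error rate of $0.24$, while merely guessing the erased bits gives $0.245$. By Proposition~\ref{prop:map}, the MAP error rate of the same code tends to zero as $L\to\infty$ and $\eta\to0$. Fixing $\{0,1,2\}$ does not work with any efficient decoder, whereas fixing $\{0,2,4\}$ at the same cost works with peeling. The benefit of spacing observed in~\cite{SGB} is therefore not specific to BP.

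For the $(3,6)$ chain at $\e=0.48$, the uncoupled fixed point has $y\approx0.933$ and $y^3\approx0.813$. By Corollary~\ref{cor:gain}, graded checks cost at least $18\%$ less than the best VN doping pattern.

\section{Conclusion}

Assuming that sparse LPN is hard, we showed that density evolution limits every polynomial-time decoder of a doped SC-LDPC ensemble as soon as the check values carry any constant amount of noise. As that noise vanishes, $\ed$ is the exact computational threshold of a doping pattern, and \eqref{eq:gamma} is the exact cost of the best sparse doping scheme.

Three cases remain open. The reduction needs noise on the individual checks, so it does not cover an LDPC code with exact check values and errors on the code bits only. The bound of Corollary~\ref{cor:bsc} for the binary symmetric channel is not matched by a decoder. Finally, Theorem~\ref{thm:cost} does not cover dense added checks or doping that depends on the edges of the chain, such as splitting its CNs.

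\end{document}
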